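\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}

\title{Two negative conductances suffice for the stable\\ approximation of reciprocal terminal behaviors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear resistive network needs $n$ negative conductances to present a negative definite conductance matrix at $n$ terminals. We show that nonlinear networks with internal singularities escape this bound. Any continuous reciprocal behavior $u=\nabla P(z)$ on a ball of terminal voltages can be reproduced to any accuracy, at every stable equilibrium, by a network with two linear negative conductances. All other edges are increasing, possibly biased, resistors whose characteristics are designed for the target. The graph depends only on $n$ and has $O(n)$ edges. Among networks that are strictly passive at large internal potentials, we determine the exact worst-case number of negative conductances for four notions of approximation. It is $1$ for ground states, $\min(n,2)$ for stable equilibria, $\min(n,3)$ if stable equilibria must also reproduce the potential $P$, and $n$ for all equilibria. In a joint limit of small parasitic capacitances and small noise, two negative conductances also reproduce, over finite times, the dynamics of any number of resistively coupled excitable units.
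\end{abstract}

\section{Introduction}

A basic question of network synthesis is how many active elements a prescribed terminal behavior requires. Networks of positive conductances, whose terminal behavior is described by Kron reduction~\cite{dorfler,kron}, can neither amplify nor switch. Franci, Besselink, and van der Schaft~\cite{source} added negative conductances to this framework, with the long-term aim of designing large excitable networks. They showed that one negative conductance, balanced against the positive ones, creates a singularity with one ultrasensitive terminal direction. Linear algebra suggests that each further active direction needs a further device: with $p$ negative edges, the network Laplacian and its Kron reductions have at most $p$ negative eigenvalues.

The universality results known to us do not lower this cost. Chua and Curtin~\cite{chua} realize reciprocal piecewise-linear multiports with two-terminal resistors and a transformer. Scellier and Mishra~\cite{scellier} approximate continuous maps with resistors, diodes, sources, and two amplifiers per input. Lipka-Bartosik et al.~\cite{lipka} obtain universal approximation from negative differential conductances in thermodynamic networks. With no negative edge, van Waarde, Scellier, and Nguyen~\cite{waarde} show that the approximable voltage transfer maps are exactly the monotone and shift-equivariant ones.

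The goal of this paper is to find the number of negative conductances needed to approximate all voltage-controlled reciprocal behaviors on a ball of terminal voltages. We use the model of~\cite{source}, in which edges are two-terminal elements with arbitrary monotone characteristics and there are no transformers or controlled sources. We assume that networks are strictly passive at large internal potentials. If accuracy is required at all stable equilibria, the answer is two for every number $n\ge2$ of terminals. The two negative edges hold a pointer to a passive local model of the behavior, and the pointer jumps when that model ceases to be accurate. Each branch of equilibria obeys the linear bound, but their union does not. There is a Boolean analogue: a circuit needs only logarithmically many inverters~\cite{markov}, and a bounded number if feedback is allowed~\cite{huffman}.

The contributions are organized as follows. Section~II recalls signed nonlinear networks and defines four notions of realization. Section~III shows how $p$ negative edges implement a landscape in $p$ variables. Section~IV designs landscapes in one, two, and three variables and proves the synthesis theorem. Section~V proves matching lower bounds, which give the exact numbers $1$, $\min(n,2)$, $\min(n,3)$, and $n$. It also shows that a stable realization of $u=-z$ with fewer than $n$ negative edges must be singular. Section~VI treats parasitic capacitances and dynamic loads, and Section~VII applies the results to an excitable network. Section~VIII discusses limitations and perspectives.

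\section{Preliminaries on signed networks and their realizations}

\subsection{Signed nonlinear networks}

A network is a connected graph, possibly with parallel edges. It has a ground node, $n$ terminals with potentials $z\in\R^n$, and $N$ central nodes with potentials $w\in\R^N$. As in~\cite{source,kron}, each edge $e$ has a $C^2$ potential $G_e$ and carries the current $G_e'(V_e)$ at voltage $V_e$. Each edge is either {\it positive} ($G_e$ convex) or {\it negative} ($G_e$ concave). A bias $G_e'(0)\ne0$ is allowed. A positive edge is {\it regular} if $G_e$ is smooth and $G_e''$ lies between two positive constants.

The network potential is $K(z,w)=\sum_eG_e(V_e)$, and the terminal currents are $u=K_z(z,w)$, where subscripts by variables denote partial derivatives. Let $p$ be the number of negative edges and let $Y(z,w)\in\R^p$ be the vector of their voltages. The map $Y$ is linear, and
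\begin{equation}\label{eq:fiber}
K\text{ is convex on each level set of }Y.
\end{equation}

A state $(z,w)$ is an {\it equilibrium} if $K_w=0$. It is a {\it stable equilibrium} if, in addition, the central Laplacian $K_{ww}$ is positive semidefinite. It is a {\it ground state} if $w$ minimizes $K(z,\cdot)$. Marginal cases thus count as stable. Every other equilibrium is exponentially unstable for any choice of grounded capacitors at the central nodes.

A network is {\it well posed} if, for $z$ in any compact set, there are $\alpha_1,\alpha_2>0$ such that
\begin{equation}\label{eq:wp}
w^\top K_w(z,w)\ge\alpha_1|w|^2-\alpha_2\quad\text{for all }w.
\end{equation}
This holds, for instance, when linear resistors connect all nodes and the other edges saturate. Over a compact set of $z$, it implies that $K\to\infty$ uniformly as $|w|\to\infty$. Hence ground states exist. The equilibria and the stable equilibria form compact sets.

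\subsection{Four notions of realization}

Let $Z\subset\R^n$ be a closed ball, $P\in C^1(\R^n)$, and $\eps>0$. A state $(z,w)$ with $z\in Z$ is {\it accurate} if
\[
|K_z(z,w)-\nabla P(z)|\le\eps .
\]

\begin{definition}\label{def}
A well-posed network is\\
\indent 1) a {\it ground $\eps$-realization} of $P$ on $Z$ if all ground states over $Z$ are accurate;\\
\indent 2) a {\it stable $\eps$-realization} if all stable equilibria over $Z$ are accurate;\\
\indent 3) a {\it faithful $\eps$-realization} if it is a stable one and, for some constant $K_0$, $|K(z,w)-P(z)-K_0|\le\eps$ at all stable equilibria over $Z$;\\
\indent 4) a {\it complete $\eps$-realization} if all equilibria over $Z$ are accurate.
\end{definition}

A stable realization gives the right currents in every stable steady state, whatever the past inputs. In a faithful one, a jump between stable states also lowers the network potential by at most $2\eps$.

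\begin{remark}[Reciprocity and multistable targets]\label{rem:rec}
The function $m(z)=\min_wK(z,w)$ is Lipschitz on $Z$, and its gradient equals the ground state current wherever it exists. Therefore a continuous map $z\mapsto u$ that is approximable at ground states for every $\eps$ is a gradient. Nothing is lost by starting from $P$.

The same observation shows that $m-P$ is $\eps$-Lipschitz in any of the four realizations. Hence, under a constant injected current $u$, every strict local minimizer of $P-u^\top z$ in the interior of $Z$ is approximated as $\eps\to0$ by local minimizers of $K-u^\top z$. A multistable network with its own central nodes is covered by taking $P$ to be its potential and declaring all its ungrounded nodes to be terminals.
\end{remark}

\section{Driven networks and their realization}

In this section we reduce synthesis to the design of a function $F(y,z)$, where $y\in\R^p$ will be proportional to the voltages of the negative edges.

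\subsection{Driven networks}

A {\it formula} is a function of $y$ built from the leaves $\alpha y_j$, $\alpha\in\R$, by finitely many sums $s_1+s_2$ and compositions $\phi(s)$ with $\phi\in C^\infty(\R)$. Its {\it shape} is the underlying tree, with the numbers $\alpha$ and the functions $\phi$ forgotten. A scalar multiple of a formula is a formula of the same shape. Products are available through $4s_1s_2=(s_1+s_2)^2-(s_1-s_2)^2$.

A {\it driven network} has only regular positive edges. Besides the ground and the terminals, it has {\it free} nodes, each joined to the ground, and {\it driven} nodes. Every terminal is joined to a free or driven node. The potential of driven node $k$ is prescribed by a formula $\xi_k(y)$. That node also carries a {\it self-potential} $v_k$, which is an arbitrary smooth function of one variable. The {\it landscape} of the driven network is
\[
F(y,z)=\min_{\text{free potentials}}\ \sum_eG_e(V_e)+\sum_kv_k(\xi_k(y)).
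\]

\subsection{Realization with $p$ negative edges}

Let $Q_\rho=[-\rho,\rho]^p$. The next proof uses large potentials of opposite signs and a separation of conductance scales, two devices also used in~\cite{scellier}.

\begin{theorem}\label{thm:real}
Let $F$ be the landscape of a driven network, $Z'$ a closed ball, and $\rho>0$. Suppose that
\begin{equation}\label{eq:conf}
y_jF_{y_j}(y,z)>0\quad\text{whenever }(y,z)\in Q_{\rho+1}\times Z'\text{ and }|y_j|\ge\rho .
\end{equation}
For every $\eta>0$ there is a well-posed network with $p$ linear negative edges and regular positive edges, with linear coordinates $w=(y,w')$ on its central potentials, such that:\\
\indent 1) $K$ is strongly convex in $w'$, and $\widetilde F(y,z)=\min_{w'}K$ is within $\eta$ of $F$ in $C^2(Q_\rho\times Z')$;\\
\indent 2) $\widetilde F_y(y,z)\ne0$ if $y\notin Q_\rho$ and $z\in Z'$;\\
\indent 3) the edges at the terminals are those of the driven network.\\
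The graph depends only on the graph of the driven network and on the shapes of its formulas. Each driven node adds a number of edges that depends only on its shape, and there are $4p$ further edges.
\end{theorem}

\begin{proof}
We use the following {\it stiff limit}. Let $W(y,z,\omega,\zeta)$ be smooth, with $W+\frac M2|\zeta|^2$ strongly convex in $(\omega,\zeta)$ for large $M$. Then, in $C^2$ on compact sets,
\[
\min_{\omega,\zeta}\Big(W+\tfrac M2|\zeta|^2\Big)\longrightarrow\min_\omega W(y,z,\omega,0)\qquad(M\to\infty).
\]
Indeed, with $\zeta=\zeta'/M$, the critical point equations read $W_\omega=0$ and $W_\zeta+\zeta'=0$. They are smooth in $1/M$ and have a unique nondegenerate solution at $1/M=0$, so the implicit function theorem applies.

Each of Steps 1--4 changes the landscape arbitrarily little in $C^2(Q_{\rho+1}\times Z')$. Only bounded ranges of the functions $v_k$ and $\phi$ matter there, so before each step we may take them compactly supported. To {\it release} a driven node with self-potential $v$ means to let its potential $\xi$ vary freely and to join it to the ground by an edge of potential $\frac M2\xi^2+v(\xi)$. This edge is regular for large $M$.

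{\it Step 1: compositions.} Suppose a node has formula $\phi(s)$. Take $L>\sup|\phi'|$ and define $\Theta_\pm$ by $\Theta_+'(t)=\phi(t)+Lt$ and $\Theta_-'(t)=Lt$. Then $\Theta_+'(s)+\Theta_-'(-s)=\phi(s)$. Release the node, and join it to two new driven nodes $\pm\Lambda s$ by regular edges of potential $M\Lambda\Theta_\pm(V/\Lambda)$. Choose the self-potentials of the new nodes so that the new terms add up to
\[
\tfrac M2\xi^2+v(\xi)+\tfrac M2\phi(s)^2+M\Lambda\sum_\pm\big[\Theta_\pm(\pm s-\xi/\Lambda)-\Theta_\pm(\pm s)\big].
\]
This expression is smooth in $1/\Lambda$ and equals $\frac M2(\xi-\phi(s))^2+v(\xi)$ at $1/\Lambda=0$. Choose first $M$ large, using the stiff limit, and then $\Lambda$ large, using the implicit function theorem.

{\it Step 2: sums.} Suppose a node has formula $s_1+s_2$. Release it and create driven nodes $3s_1$, $3s_2$, and $-s_2$. Place resistors of conductance $M$ from the released node to the first two, and between the first and the third. Observe that
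\[
\xi^2+(\xi-3s_1)^2+(\xi-3s_2)^2+(3s_1+s_2)^2=3(\xi-s_1-s_2)^2+15s_1^2+7s_2^2 .
\]
Cancel the last two terms by self-potentials and apply the stiff limit.

{\it Step 3: leaves.} Steps 1 and 2 replace a driven node by at most three driven nodes of smaller shape. After finitely many of them, all formulas are leaves $\alpha y_j$. Apply Step 1 to all leaves at once, with $s=y_j$ and common values of $M$ and $\Lambda$. Merge the copies of each node $\pm\Lambda y_j$ and add their self-potentials, creating the node if it is absent. Exactly $2p$ driven nodes remain.

{\it Step 4: negative edges.} Release these $2p$ nodes with a new value of $M$. Write their potentials as $\zeta_j\pm\Lambda y_j$, which defines the coordinates $y_j$ and $\zeta_j$. Join each pair by a conductance $-M/2$. The resulting triangle through the ground is singular, since
\[
\tfrac M2(\zeta_j+\Lambda y_j)^2+\tfrac M2(\zeta_j-\Lambda y_j)^2-\tfrac M4(2\Lambda y_j)^2=M\zeta_j^2 .
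\]
Let $w'$ consist of $\zeta$ and all the other central potentials. The negative edges depend only on $y$, so $K$ is strongly convex in $w'$. By the stiff limit, $\widetilde F$ is as close to $F$ as we wish on $Q_{\rho+1}\times Z'$. In particular it satisfies~\eqref{eq:conf}.

{\it Step 5: confinement.} Let $\chi$ be smooth, even, and convex, with $\chi=0$ on $[-\rho,\rho]$ and $\chi''=1$ outside $[-\rho-1,\rho+1]$. Then $t\chi'(t)\ge c_0t^2$ for $|t|\ge\rho+1$, for some $c_0>0$. Change each negative conductance to $-M/2-1$ and put in parallel a regular edge of potential $\frac12V^2+M'\chi(V/(2\Lambda))$. This adds $M'\sum_j\chi(y_j)$ to $K$ and $\widetilde F$, so 1) is preserved.

Let $y\notin Q_\rho$ and choose $j$ with $|y_j|=|y|_\infty$. If $y\in Q_{\rho+1}$, then $y_j\widetilde F_{y_j}>0$ by~\eqref{eq:conf}. Otherwise $y_j\widetilde F_{y_j}\ge(M'c_0-C)y_j^2$ with $C$ independent of $M'$, because $\widetilde F$ had a bounded Hessian before this step. Thus 2) holds for large $M'$.

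Every central node has a regular edge to the ground. Hence the positive edges present before this step have a total potential that is strongly convex in $w$, and it satisfies~\eqref{eq:wp}. The remaining contribution to $w^\top K_w$ is $\sum_j\big(M'y_j\chi'(y_j)-2M\Lambda^2y_j^2\big)$, which is bounded below for large $M'$. The network is therefore well posed. Point 3) and the claims on the graph follow from the construction.
\end{proof}

In the network of Theorem~\ref{thm:real}, equilibria correspond to critical points of $\widetilde F(\cdot,z)$, and there $K=\widetilde F$ and $K_z=\widetilde F_z$. Since $\widetilde F_{yy}$ is a Schur complement of $K_{ww}$, stable equilibria satisfy $\widetilde F_{yy}\succeq0$.

\begin{remark}[Saturating negative conductances]
Each negative edge can be replaced by any smooth decreasing characteristic of bounded slope whose slope is at most $-M/2-1$ for $|V|\le2\Lambda(\rho+1)$. For large $M'$, the parallel edge of Step 5 absorbs the difference and stays regular, so $K$ is unchanged. A scaled hyperbolic tangent, the device considered in~\cite{source}, is one such characteristic.
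\end{remark}

\section{Synthesis with a bounded number of negative conductances}

Fix $Z$, and let $Z'$ be the concentric ball whose radius is larger by one. By approximation in $C^1(Z)$, we may assume that $P$ is smooth and compactly supported. For $c>2\sup\|\nabla^2P\|$, let
\[
J(x,z)=\tfrac c2|z-x|^2+P(x),\qquad P_c(z)=\min_xJ(x,z).
\]
Then $\frac c2I\preceq J_{xx}\preceq\frac{3c}2I$. The minimizer $\bar x(z)$ is the inverse of the map $x\mapsto x+\nabla P(x)/c$, and it is $2$-Lipschitz. Moreover,
\begin{equation}\label{eq:moreau}
\nabla P_c(z)=c(z-\bar x(z))=\nabla P(\bar x(z)).
\end{equation}
It follows that the Moreau envelope $P_c$ tends to $P$ in $C^1$ as $c\to\infty$. It is therefore enough to realize $P_c$ for a fixed $c$.

Let $\delta\in(0,1)$ be a small parameter. The constants in $O(\delta)$ and $O(\delta^2)$ depend only on $n$, $Z$, $P$, and $c$.

\subsection{A graph of passive local models}

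A {\it cell} $A$ has a position $x_A\in\R^n$ and an offset $o_A\ge0$. Its potential and its center are
\[
h_A(z)=J(x_A,z)+o_A,\qquad z_A=x_A+\nabla P(x_A)/c .
\]
A cell thus behaves like a battery behind a resistor at each terminal. We say that $A$ is {\it tuned} to $z$ if $|z-z_A|_\infty<3\delta$. Since $x_A=\bar x(z_A)$, a tuned cell has $|x_A-\bar x(z)|=O(\delta)$. By~\eqref{eq:moreau}, it satisfies
\begin{equation}\label{eq:tuned}
\nabla h_A(z)=\nabla P_c(z)+O(\delta),\qquad h_A(z)=P_c(z)+o_A+O(\delta^2).
\end{equation}
A {\it direction} is a vector $\ell\in\{\pm e_1,\dots,\pm e_n\}$. Let
\[
Z_{A,\ell}=\{z\in Z:\ell^\top(z-z_A)\ge2\delta\}.
\]

\begin{lemma}\label{lem:cells}
There are finite graphs of cells $\Gamma_2$ and $\Gamma_3$ in which, whenever $Z_{A,\ell}\neq\emptyset$, the cell $A$ has a neighbor $A^\ell$ with
\begin{equation}\label{eq:drop}
h_{A^\ell}\le h_A-c\delta^2\quad\text{on }Z_{A,\ell}.
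\end{equation}
The graph $\Gamma_2$ is planar. In $\Gamma_3$, all offsets vanish and $\min_Ah_A=P_c+O(\delta^2)$ on $Z$.
\end{lemma}

\begin{proof}
Since $J_x(x_A,z)=-c(z-z_A)$, for $z\in Z_{A,\ell}$ we have
\begin{equation}\label{eq:step}
J(x_A+\delta\ell,z)-J(x_A,z)\le-2c\delta^2+\tfrac34c\delta^2=-\tfrac54c\delta^2 .
\end{equation}
Let $\Gamma_3$ be the grid graph on the positions $\delta\Z^n\cap[-R,R]^n$, where $R=\max_Z|z|+\sup|\nabla P|/c+1$. Let $A^\ell$ be the cell at $x_A+\delta\ell$. If this point is outside the box, then $Z_{A,\ell}$ is empty. Thus~\eqref{eq:drop} holds. The last claim holds because each $\bar x(z)$, $z\in Z$, is within $O(\delta)$ of a position.

The cells of $\Gamma_2$ are the words $A=\ell_1\cdots\ell_k$ in the directions, of length $0\le k\le D$, with
\[
x_A=\delta(\ell_1+\dots+\ell_k),\qquad o_A=\tfrac14c\delta^2k .
\]
If $k<D$, let $A^\ell$ be the word $A\ell$. Then~\eqref{eq:drop} follows from~\eqref{eq:step}. If $k=D$, let every $A^\ell$ be the empty word. In this case $h_A\ge\min P+c\delta^2D/4$, so~\eqref{eq:drop} holds on all of $Z$ when $D$ is large. The edges of $\Gamma_2$ are the pairs $\{A,A^\ell\}$. Deleting the empty word leaves a forest, which can be drawn with all its vertices on the outer face. Hence $\Gamma_2$ is planar.
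\end{proof}

In $\Gamma_2$, the pointer records the history of the input in a tree and gains a small offset at each move. At a leaf, the accumulated offset pays for a return to the root.

\subsection{Placing the cells in a lattice}

For $p=2,3$, the graph $\Gamma_p$ is a minor of the lattice $\Z^p$. This means that there are disjoint, finite, connected sets of sites $S_A\subset\Z^p$ such that neighboring cells have adjacent sites. For $p=2$, this is the fact that every finite planar graph is a minor of a square grid~\cite{rst}. For $p=3$, the sets $\{(k,t,0),(t,k,1):1\le t\le q\}$, $k=1,\dots,q$, are disjoint, connected, and pairwise adjacent. The role of dimension three here recalls the dimension-raising open maps of topology~\cite{wilson}.

The pointer must be able to cross $S_A$ to a useful exit without being trapped. Following the idea of Earnshaw's theorem, we steer it with a superharmonic function.

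For each $A$ and $\ell$, choose an exit $a_\ell\in S_A$ adjacent to $S_{A^\ell}$, or an arbitrary site of $S_A$ if $Z_{A,\ell}=\emptyset$. For $a\in S_A$, let $\omega_\ell(a)$ be one plus the expected time that the simple random walk on $S_A$ takes to reach $a_\ell$ from $a$. If $a\neq a_\ell$, the mean of $\omega_\ell$ over the neighbors of $a$ in $S_A$ is $\omega_\ell(a)-1$. Let $\bar\omega$ be the largest of all the values $\omega_\ell(a)$, and choose $\lambda$ with $e^{\lambda\delta}>2n\bar\omega$. Define
\begin{equation}\label{eq:site}
h_a(z)=h_A(z)+\kappa\sum_\ell\omega_\ell(a)\,e^{\lambda\ell^\top(z-z_A)},\qquad a\in S_A .
\end{equation}
Here $\kappa>0$ is so small that the added term, its gradient, and its Hessian have norm at most $\min(c,1)\delta^2/2$ on $Z'$.

Let $S=\bigcup_AS_A$. Fix $a_0\in S$ and $\Delta\ge1+\max_{b\in S,\,z\in Z}|h_b(z)-h_{a_0}(z)|$. With $\dist$ the lattice distance, set
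\[
h_a(z)=h_{a_0}(z)+\Delta\dist(a,S),\qquad a\in\Z^p\setminus S .
\]
A site is {\it tuned} to $z$ if it belongs to $S_A$ for a cell $A$ tuned to $z$.

\begin{lemma}\label{lem:lattice}
Let $p=2$ or $3$. There is $\gamma\in(0,1]$ such that every site $a\in\Z^p$ that is not tuned to $z\in Z$ has a neighbor $b$ with $h_b(z)\le h_a(z)-\gamma$.
\end{lemma}

\begin{proof}
If $a\notin S$, a neighbor closer to $S$ is lower by at least one. Let $a\in S_A$. If $a=a_\ell$ for some $\ell$ with $z\in Z_{A,\ell}$, then by~\eqref{eq:drop} its neighbor in $S_{A^\ell}$ is strictly lower.

Otherwise, every $\ell$ with $a=a_\ell$ has $\ell^\top(z-z_A)<2\delta$. Since $A$ is not tuned, some other direction has $\ell^\top(z-z_A)\ge3\delta$, and its exit is not $a$. By~\eqref{eq:site}, the mean of $h_b(z)-h_a(z)$ over the neighbors $b$ of $a$ in $S_A$ is at most
\[
\kappa\big(2n\bar\omega e^{2\lambda\delta}-e^{3\lambda\delta}\big)<0 .
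\]
Again some neighbor is strictly lower. The gap is uniform because $S$ is finite and the set of $z\in Z$ to which a cell is not tuned is compact.
\end{proof}

For $p=1$, take the cells of $\Gamma_3$ and let the $S_A$ be distinct single sites of $\Z$. Define $h_a$ as above, with $\omega_\ell=1$, and put $\gamma=1$. Lemma~\ref{lem:lattice} is neither claimed nor needed in this case.

\subsection{Smoothing without spurious stable points}

Let $\varrho$ be a smooth even probability density supported in $[-r,r]$, where $r<1/2$. Let $\beta$ be the convolution of $\max(0,1-|t|)$ with $\varrho$, and let $\beta_k(t)=\beta(t-k)$ for $k\in\Z$. Then $\sum_k\beta_k=1$, $\sum_kk\beta_k(t)=t$, and $|\beta_k'|\le1$. With $B_a(y)=\prod_j\beta_{a_j}(y_j)$, define
\begin{equation}\label{eq:F}
F(y,z)=\sum_{a\in\Z^p}B_a(y)h_a(z)+\frac\gamma4\sum_{j=1}^p\Big(1-\sum_k\beta_k(y_j)^2\Big).
\end{equation}

\begin{lemma}\label{lem:smooth}
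For $r$ small enough, the following hold.\\
\indent 1) $F(y,z)\ge P_c(z)$ everywhere, and~\eqref{eq:conf} holds for all large $\rho$.\\
\indent 2) If $a\in\Z^p$, $|y-a|_\infty\le r$, and $z\in Z$, then $|F-h_a|+|F_z-\nabla h_a|\le\delta^2$.\\
\indent 3) Let $p=2$ or $3$ and $z\in Z$. If $F_y=0$ and $F_{yy}\succeq0$ at $(y,z)$, then $|y-a|_\infty\le r$ for a site $a$ tuned to $z$.
\end{lemma}

\begin{proof}
Fix $j$, $z$, and the coordinates of $y$ other than $t=y_j$. Write $\sum_aB_ah_a=\sum_k\beta_k(t)\bar h_k$, where $\bar h_k$ is a convex combination of the values $h_a(z)$ with $a_j=k$. With $d_k=\bar h_k-\frac\gamma2\beta_k(t)$, we have
\begin{equation}\label{eq:der}
F_{y_j}=\sum_kd_k\beta_k'(t),\qquad F_{y_jy_j}=\sum_kd_k\beta_k''(t)-\frac\gamma2\sum_k\beta_k'(t)^2 .
\end{equation}

1) The lower bound follows from $h_a\ge P_c$. For large $t$, the relevant $\bar h_k$ are affine in $k$ with slope $\Delta$, so $F_{y_j}\ge\Delta-\gamma/2>0$. Large negative $t$ is symmetric.

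2) If $|y-a|_\infty\le r$, then $\beta_{a_j}(y_j)\ge1-2r$ for all $j$, and only sites $b$ with $|b-a|_\infty\le1$ contribute to~\eqref{eq:F}. The differences $h_b-h_a$ between such sites are bounded in $C^1(Z)$, uniformly in $a$ and $r$. Both errors therefore tend to zero uniformly with $r$.

3) Since $\sum_kk\beta_k'=1$, the last sum in~\eqref{eq:der} is positive. Hence $\sum_kd_k\beta_k'(t)=0$ and $\sum_kd_k\beta_k''(t)>0$. These two sums are the derivatives at $t$ of the mollified piecewise-linear interpolant of the numbers $d_k$. The second one vanishes unless $|t-k|\le r$ for an integer $k$. For this $k$ and some $\vartheta\in[0,1]$, the two conditions read
\[
\vartheta(d_{k+1}-d_k)+(1-\vartheta)(d_k-d_{k-1})=0,\qquad\varrho(t-k)(d_{k+1}-2d_k+d_{k-1})>0 .
\]
They imply $d_k-d_{k-1}\le0\le d_{k+1}-d_k$, and so $\bar h_{k\pm1}\ge\bar h_k-\gamma/2$.

This holds for every $j$, so $|y-a|_\infty\le r$ for some site $a$. As in 2), for small $r$ the numbers $\bar h_k$ and $\bar h_{k\pm1}$ are within $\gamma/5$ of $h_a(z)$ and $h_{a\pm e_j}(z)$. Thus no neighbor of $a$ is lower by $\gamma$. By Lemma~\ref{lem:lattice}, $a$ is tuned.
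\end{proof}

Fix such an $r$, and fix $\rho$ so that~\eqref{eq:conf} holds and $S\subset Q_\rho$. The next lemma stores tables in functions of one variable, an idea familiar from superposition theorems~\cite{kolmogorov,maiorov}.

\begin{lemma}\label{lem:driven}
On $Q_{\rho+1}\times Z'$, the function~\eqref{eq:F} is the landscape of a driven network with $3n$ edges and $3n+1$ driven nodes. Its graph depends only on $n$, and the shapes of its formulas depend only on $p$. Each edge joins a terminal to a driven node, and the total differential conductance at each terminal is at most $c+2$.
\end{lemma}

\begin{proof}
We first write any sum $\sum_ad_aB_a(y)$ on $Q_{\rho+1}$ as a formula of fixed shape. For $\sigma\in\{0,1,2\}$, the functions $\beta_k$ with $k\equiv\sigma\pmod3$ have disjoint supports. Let $\bar\beta_\sigma$ be their sum, and let $\iota_\sigma$ be a smooth function equal to $k$ on the support of each such $\beta_k$. Choose $q$ so that $a\mapsto\sum_jq^ja_j$ is injective on the finitely many relevant sites. Choose a smooth $\Phi$ with $\Phi(\sum_jq^ja_j)=d_a$ at these sites. Then
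\[
\sum_ad_aB_a(y)=\sum_{\sigma\in\{0,1,2\}^p}\Phi\Big(\sum_jq^j\iota_{\sigma_j}(y_j)\Big)\prod_j\bar\beta_{\sigma_j}(y_j).
\]
Expanding~\eqref{eq:site} and~\eqref{eq:F} now gives
\[
F=\sum_{i=1}^n\Big[\tfrac c2(z_i-X_i(y))^2+b_i^+(y)e^{\lambda z_i}+b_i^-(y)e^{-\lambda z_i}-\tfrac c2X_i(y)^2\Big]+X_0(y),
\]
where $X_0$, $X_i$, and $b_i^\pm>0$ are formulas of fixed shapes.

Join terminal $i$ by a conductance $c$ to a driven node $X_i$ with self-potential $-\frac c2\xi^2$. Join it also to the two driven nodes $\mp\lambda^{-1}\log b_i^\pm$ by diodes of potential $e^{\pm\lambda V}$, with the logarithm extended smoothly outside the range in use. By the choice of $\kappa$, the diodes have differential conductance at most $1/2$ on the voltages in use. Modify them elsewhere so that they are regular, with differential conductance at most one. Finally, add a driven node $X_0$ whose self-potential is the identity.
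\end{proof}

\subsection{The synthesis theorem}

\begin{theorem}\label{thm:main}
1) For each $n\ge1$ and $p\in\{1,2,3\}$ there is a graph with $O(n)$ edges, $p$ of them marked negative, with the following property. For every $P\in C^1(\R^n)$, closed ball $Z$, and $\eps>0$, one can place linear negative conductances on the marked edges and regular positive potentials on the others so as to obtain an $\eps$-realization of $P$ on $Z$ that is
\[
\text{ground if }p=1,\qquad\text{stable if }p=2,\qquad\text{faithful if }p=3 .
\]
For $p=3$, moreover, a state $(z,\tilde w)$ over $Z$ is accurate whenever $K(z,\tilde w)\le K(z,w)$ for some stable equilibrium $(z,w)$.

2) For all such $P$, $Z$, and $\eps$, there is an $\eps$-realization with $n$ negative edges that is both complete and faithful. Its graph may depend on these data.
\end{theorem}

\begin{proof}
1) Apply Theorem~\ref{thm:real} to the driven network of Lemma~\ref{lem:driven}, with $\eta\le\delta^2$. The resulting graph depends only on $n$ and $p$ and has $O(n)$ edges. Let $H=K-P_c$.

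Let $p=2$ or $3$. Consider the points of $Q_\rho\times Z$ at which $\widetilde F_y=0$ and $\widetilde F_{yy}\succeq0$. As $\eta\to0$, they accumulate only at points where $F_y=0$ and $F_{yy}\succeq0$. Lemma~\ref{lem:smooth}, \eqref{eq:site}, and~\eqref{eq:tuned} apply at those points. For small $\eta$, every stable equilibrium over $Z$ therefore satisfies $H_z=O(\delta)$. For $p=3$ the offsets vanish, so it also satisfies $H=O(\delta^2)$. Taking $\delta$ small gives the stable and the faithful realization.

It remains to treat $p=1$ and the additional claim for $p=3$. Both concern states over $Z$ at which $H\le C\delta^2$, with $C$ independent of $\delta$. For $p=3$ this was just shown. For the ground states when $p=1$, it follows from the last claim of Lemma~\ref{lem:cells} and from Lemma~\ref{lem:smooth}.2.

Every ground state over $Z'$ has $y\in Q_\rho$, so Lemma~\ref{lem:smooth}.1 gives $H\ge-\delta^2$ on $Z'\times\R^N$. Also $K_{zz}\preceq(c+2)I$, so $H_{zz}\preceq C'I$ with $C'$ independent of $\delta$. At a state over $Z$ with $H\le C\delta^2$, and for any unit vector $\nu$,
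\[
-\delta^2\le H(z-\delta\nu,w)\le C\delta^2-\delta\,\nu^\top H_z(z,w)+\tfrac12C'\delta^2 .
\]
Hence $H_z(z,w)=O(\delta)$, and the state is accurate for small $\delta$.

2) Take $p=n$ and $F(y,z)=J(y,z)$, which satisfies~\eqref{eq:conf} for large $\rho$. Replace $P(y)$ by a polynomial close to it in $C^2(Q_{\rho+1})$. The result is the landscape of a driven network in which terminal $i$ is joined to the node $y_i$ by a conductance $c$, and one more node carries the polynomial. Apply Theorem~\ref{thm:real}. At every equilibrium over $Z$, the gradient $J_x(y,z)$ is as small as we wish. By strong convexity, $y$ is then as close to $\bar x(z)$ as we wish. Thus $K$ is close to $P_c$, and $K_z$ is close to $\nabla P_c$ by~\eqref{eq:moreau}.
\end{proof}

\begin{remark}[Switching transients]
At fixed $z$, relaxation through grounded capacitors decreases $K$. With three negative conductances, the terminal currents therefore stay accurate throughout every jump that starts from a marginally stable equilibrium, whatever the capacitances. With two, we make no such claim during the returns to the root of $\Gamma_2$.
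\end{remark}

\section{Optimality and the need for singularities}

In this section $Z$ is the unit ball and the target is $u=-z$. Thus $P=-\frac12|z|^2$, and we put $H=K+\frac12|z|^2$. The networks are arbitrary well-posed ones, with any graph and with nonlinear negative edges allowed.

\subsection{Separation and path lifting}

\begin{lemma}\label{lem:sep}
1) Suppose that $H\ge h_0$ on $Z\times\R^N$. If two states $(z,w)$ and $(z',w')$ over $Z$ have $H\le h_1$ and the same value of $Y$, then $|z-z'|^2\le8(h_1-h_0)$.\\
\indent 2) If $\eps<1$ and $|z|=1$, two accurate equilibria $(z,w)$ and $(-z,w')$ have different values of $Y$.
\end{lemma}

\begin{proof}
1) By~\eqref{eq:fiber}, the value of $H$ at the midpoint is at most $h_1-\frac18|z-z'|^2$.

2) If the values of $Y$ agree, then $K$ is convex on the segment between the two equilibria. Their terminal currents then satisfy $(u-u')^\top z\ge0$. Accuracy gives $(u-u')^\top z\le-2+2\eps<0$.
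\end{proof}

A {\it lift} of a segment $[z_0,z_1]\subset Z$ is a polygonal path of states along which $z$ runs through the segment monotonically, possibly with pauses.

\begin{lemma}\label{lem:lift}
In a stable $\eps$-realization, the following hold.\\
\indent 1) The function $\min_wH(z,w)$ is $2\eps$-Lipschitz on $Z$.\\
\indent 2) If $H(z_0,w_0)<h$, every segment $[z_0,z_1]\subset Z$ has a lift from $(z_0,w_0)$ on which $H<h+2\eps|z-z_0|$.\\
\indent 3) If $H\le\eps$ at all stable equilibria over $Z$ and $H(z_0,w_0)<2\eps$, there is such a lift on which $H<2\eps$ instead.
\end{lemma}

\begin{proof}
The stable equilibria over $Z$ form a compact set on which $|H_z|\le\eps$. Hence there is $d\in(0,1/2)$ such that each of them satisfies
\begin{equation}\label{eq:move}
H(z',w)\le H(z,w)+2\eps|z'-z|\quad\text{for }|z'-z|\le d .
\end{equation}
Applying this to ground states gives 1).

Each component of a set $\{w:H(z,w)<h'\}$ is open and bounded. It is therefore polygonally connected and contains a local minimizer of $H(z,\cdot)$, which is a stable equilibrium. Now alternate two moves. First pass, at fixed $z$, to a stable equilibrium in the current component. Then advance $z$ by $d$, or to the end of the segment, at fixed $w$. With $h'=h+2\eps|z-z_0|$, inequality~\eqref{eq:move} gives 2). With $h'=2\eps$ it gives 3), because $\eps+2\eps d<2\eps$.
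\end{proof}

\subsection{The lower bounds}

\begin{theorem}\label{thm:lower}
There is an absolute constant $\eps_0>0$ with the following property. For $\eps<\eps_0$, consider an $\eps$-realization of $-\frac12|z|^2$ on the unit ball of $\R^n$ with $p$ negative edges.\\
\indent 1) If it is ground, then $p\ge1$.\\
\indent 2) If it is stable, then $p\ge\min(n,2)$.\\
\indent 3) If it is faithful, then $p\ge\min(n,3)$.\\
\indent 4) If it is complete, then $p\ge n$.\\
\indent 5) If it is stable and $p<n$, then $K_{ww}$ is singular at some stable equilibrium over $Z$.
\end{theorem}

\begin{proof}
1) If $p=0$, ground states over two antipodal points contradict Lemma~\ref{lem:sep}.2.

2) By 1), it remains to exclude $n\ge2$, $p=1$. Add a constant to $K$ so that $H=0$ at a ground state $(0,w_0)$. Then $H\ge-2\eps$ over $Z$. Let $v_1,v_2,v_3$ be coplanar unit vectors at mutual angles of $120^\circ$. By Lemma~\ref{lem:lift}, the segments $[0,v_i]$ have lifts from $(0,w_0)$ on which $H<3\eps$.

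The images of these lifts under $Y$ are three paths in $\R$ with a common origin. Two of them end on the same closed side of that origin, so one passes through the endpoint of the other. Lemma~\ref{lem:sep}.1 gives $|v_i-tv_j|^2\le40\eps$ for some $i\ne j$ and $t\in[0,1]$. The left side equals $1+t+t^2$, which is a contradiction for $\eps<1/40$.

3) By 2), it remains to exclude $n\ge3$, $p=2$. We build a finite simple planar graph of minimum degree at least six, which Euler's formula forbids. The same count shows that the complete graph on seven vertices has no finite planar cover; see~\cite{hlineny} for that subject.

Fix $v_1,\dots,v_7$ in the unit ball of $\R^3\subset\R^n$, no four of them coplanar. The segments $I_{ij}=[v_i,v_j]$ meet only at common endpoints. Divide each into three closed thirds, and let $T_i$ be the union of the six thirds that contain $v_i$. There is $r_0>0$ such that:\\
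\indent (a) $T_k$ is at distance more than $r_0$ from $T_i$ if $k\ne i$, and from $I_{ij}$ if $k\notin\{i,j\}$;\\
\indent (b) each middle third is at distance more than $r_0$ from all the other segments.

Assume $24\eps\le r_0^2$ and normalize $K_0=0$. Then $H\ge-\eps$ over $Z$, and $H\le\eps$ at stable equilibria. Let $\Omega$ be the set of states over $Z$ with $H<2\eps$. By Lemma~\ref{lem:sep}.1,
\begin{equation}\label{eq:close}
\text{two states of $\Omega$ with the same value of $Y$ satisfy }|z-z'|\le r_0 .
\end{equation}

The set $\{w:H(v_i,w)<2\eps\}$ is nonempty. It has finitely many components, since they are open, cover the compact set $\{w:H(v_i,w)\le\eps\}$, and all meet it. Choose one {\it base state} in each component. For each base state over $v_i$ and each $j\ne i$, Lemma~\ref{lem:lift}.3 gives a lift of $I_{ij}$ in $\Omega$ from that state. Extend it over $v_j$ to a base state. We say that this lift has {\it type} $\{i,j\}$.

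The images under $Y$ of these finitely many lifts are polygonal paths in $\R^2$. Subdivide their union into a finite plane graph $X$ whose vertices include the images of all endpoints and corners. Each lift traces a walk in $X$.

Call a vertex {\it anchored at $i$} if it is the image of a state of some lift with $z\in T_i$. By (a) and~\eqref{eq:close}, a vertex is anchored at no more than one index, and that index belongs to the type of every walk through the vertex. Since $z$ is monotone along lifts, a vertex anchored at $i$ is joined to the image of a base state over $v_i$ through vertices anchored at $i$. By (b) and~\eqref{eq:close}, all walks through an unanchored vertex have the same type.

Give color $i$ to the vertices anchored at $i$. Then repeatedly give an uncolored vertex the color of an already colored neighbor, until all vertices are colored. At each stage, every colored vertex on a walk of type $\{i,j\}$ has color $i$ or $j$. Indeed, a newly colored vertex is unanchored, so the edge along which it receives its color lies on a walk of its unique type.

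By construction, each connected component of the subgraph of color $i$ contains the image of a base state over $v_i$. For each $j\neq i$, a walk of type $\{i,j\}$ leads from there to a vertex of color $j$. The first vertex of this walk outside the component has color $j$. Thus every monochromatic component is adjacent to components of all six other colors. Contracting the components and deleting loops and repeated edges gives the forbidden planar graph.

4) By 1), we may assume $n\ge2$. Suppose $p<n$, and pad $Y$ with zeros so that it takes values in $\R^{n-1}$. We adapt the homotopy proof of the Borsuk--Ulam theorem~\cite{matousek}. For $t\in[0,1]$, consider on $\{|z|=1\}\times\R^N\times\R^N$ the map
\[
(z,w,w')\mapsto\begin{pmatrix}
tK_w(z,w)+(1-t)w\\
tK_w(-z,w')+(1-t)w'\\
t\big(Y(z,w)-Y(-z,w')\big)+(1-t)(z_1,\dots,z_{n-1})
\end{pmatrix}.
\]
The free involution $(z,w,w')\mapsto(-z,w',w)$ exchanges the first two rows and negates the third. The map therefore defines a section of a vector bundle of rank $2N+n-1$ over the quotient manifold, which has the same dimension. By~\eqref{eq:wp}, its zeros stay in a compact set for all $t$.

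At $t=0$ the section has exactly one zero, and this zero is transversal. By homotopy invariance of the number of zeros modulo two, there is a zero at $t=1$. It gives two equilibria over antipodal points with the same value of $Y$, contradicting Lemma~\ref{lem:sep}.2.

5) Otherwise $K_{ww}\succ0$ on the compact set of stable equilibria over $Z$. By the implicit function theorem, this set is a covering of the ball $Z$, so it has a continuous section $w(z)$. Since $p<n$, the Borsuk--Ulam theorem gives a unit vector $z$ with $Y(z,w(z))=Y(-z,w(-z))$. This contradicts Lemma~\ref{lem:sep}.2.
\end{proof}

\begin{corollary}\label{cor:count}
Let $n\ge1$. The least $p$ such that every $P\in C^1(\R^n)$ has, on every closed ball and for every $\eps>0$, an $\eps$-realization with at most $p$ negative edges is
\[
\begin{array}{c|c|c|c}
\text{ground}&\text{stable}&\text{faithful}&\text{complete}\\ \hline
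1&\min(n,2)&\min(n,3)&n
\end{array}
\]
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:main} and~\ref{thm:lower}. When $n<3$, use Theorem~\ref{thm:main}.2 for the two middle entries.
\end{proof}

\begin{remark}[Internal singularities]
The singularities in Theorem~\ref{thm:lower}.5 are those of the central Laplacian. The reduction in~\cite{source} assumes this matrix to be invertible. Under that assumption, the linear bound $p\ge n$ persists even for approximate stable synthesis. The saving comes from the internal singularities.
\end{remark}

\section{Dynamic terminal behaviors}

By Theorem~\ref{thm:lower}.4, a stable realization with few negative edges may have inaccurate unstable equilibria. We now show that they have no effect on a dynamic load when the parasitic capacitances are small and some noise is present. The mechanism is the classical escape from a saddle under small noise~\cite{kifer}. We give a direct proof, because the equilibria here may be degenerate and move with $z$.

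Connect the terminals to a load
\begin{equation}\label{eq:load}
\dot x=f(t,x)+Eu,\qquad z=(x_1,\dots,x_n),\qquad t\in[0,T].
\end{equation}
Here $E$ is a matrix, and $f$ is continuous and Lipschitz in $x$, uniformly in $t$. Let $x^*$ be a solution for the target behavior $u=\nabla P(z)$. Assume that $z^*(t)$ stays in the interior of $Z$ and that $\nabla P$ is Lipschitz on $Z$. In the realized system,
\begin{equation}\label{eq:sde}
u=K_z(z,w),\qquad\tau\mathcal C\,dw=-K_w(z,w)\,dt+\sqrt{2\theta\tau}\,\Sigma\,d\mathcal W .
\end{equation}
The matrix $\tau\mathcal C$ is the positive diagonal matrix of central capacitances, $\Sigma$ is invertible, and $\mathcal W$ is a standard Brownian motion. The parameters $\tau$ and $\theta$ are positive.

\begin{theorem}\label{thm:dyn}
There are $C_T,\eps_1>0$, depending only on the target system, $x^*$, $Z$, and $T$, with the following property. Take a stable $\eps$-realization of $P$ on $Z$ with $\eps<\eps_1$, whose edge potentials are smooth with bounded second derivatives. The network with two negative conductances in Theorem~\ref{thm:main} is one. Fix $\mathcal C$, $\Sigma$, and $w(0)$, and let $x(0)=x^*(0)$. Then
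\[
\mathbb P\Big(\sup_{t\le T}|x(t)-x^*(t)|\le C_T\,\eps\Big)\to1\qquad\text{as }\theta\to0\text{ and }\tau/\theta\to0 .
\]
\end{theorem}

\begin{proof}
After a linear change of $w$, we may assume $\mathcal C=I$. On $Z\times\R^N$, put
\[
g=K_w,\qquad e=\max\big(0,|K_z-\nabla P|-\eps\big),\qquad\mathcal DU=\tr(\Sigma^\top U_{ww}\Sigma).
\]
We first modify $K$ into a function $U$ that the noise decreases near inaccurate equilibria.

Let $\varphi$ be smooth, positive on $(-\infty,0)$, and zero elsewhere. Define the smooth matrix function $R=\varphi(K_{ww})$, and let $q=|Rg|^2$. At an equilibrium, $q$ and $q_w$ vanish and $\mathcal Dq=2\|RK_{ww}\Sigma\|_F^2$. This quantity is positive at every unstable equilibrium, while $e$ vanishes at every stable one. Let $C_0=3+\max|\mathcal DK|$, where the maximum is over equilibria. Given $M>0$, compactness provides $\mu>0$ such that
\begin{equation}\label{eq:mu}
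\mathcal DK-\mu\mathcal Dq+Me\le C_0-2\quad\text{at all equilibria.}
\end{equation}

Let $\chi(w)\in[0,1]$ be smooth, compactly supported, and equal to one near all equilibria. For $s\in(0,1)$, put
\[
U=K-\mu\,\chi(w)\,s\big(1-e^{-q/s}\big).
\]
On the support of $\chi$ we have $g^\top q_w=2g^\top R^2K_{ww}g+O(\sqrt q\,|g|^2)$, and the first term is nonpositive. Moreover, $\sqrt q\,e^{-q/s}\le\sqrt s$, and $|g|$ is bounded below where $\chi_w\neq0$. Hence $g^\top U_w\ge(1-C\mu\sqrt s)|g|^2$, with $C$ independent of $s$. Fix $s$ so that $g^\top U_w\ge\frac12|g|^2$.

At equilibria, $\mathcal DU=\mathcal DK-\mu\mathcal Dq$. Globally, $\mathcal DU$ is bounded and $e=O(1+|w|)$. By~\eqref{eq:wp}, $|g|$ dominates a positive multiple of $1+|w|$ outside any neighborhood of the equilibria. Thus~\eqref{eq:mu} gives a constant $C_1$ with
\[
\mathcal DU+Me\le C_0-1+C_1|g|^2\quad\text{on }Z\times\R^N .
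\]

Let $d>0$ be the distance from $z^*([0,T])$ to the boundary of $Z$. Let $T'$ be the smaller of $T$ and the first time at which $|x-x^*|=d$. Up to time $T'$, both $U_z$ and $\dot z$ are $O(1+|w|)$, so $|U_z^\top\dot z|\le C_2(1+|g|^2)$. By It\^o's formula, the drift of $\tau U$ is
\[
-g^\top U_w+\theta\mathcal DU+\tau U_z^\top\dot z\le\theta(C_0-Me)
\]
once $\theta$ and $\tau/\theta$ are small. Since $U$ is bounded below,
\[
M\,\mathbb E\int_0^{T'}e\,dt\le C_0T+\frac\tau\theta\Big(U(z(0),w(0))-\inf U\Big).
\]
The constant $C_0$ does not depend on $M$, and $M$ is arbitrary. Therefore $\mathbb E\int_0^{T'}e\,dt\to0$.

With probability tending to one, $\int_0^{T'}e\,dt\le\eps$, and then $\int_0^{T'}|u-\nabla P(z)|\,dt\le(T+1)\eps$. Gronwall's inequality gives $|x-x^*|\le C_T\eps$ on $[0,T']$, where $C_T$ depends only on $T$, $E$, and the Lipschitz constants of $f$ and $\nabla P$. For $\eps<\eps_1=d/C_T$, this forces $T'=T$.
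\end{proof}

\section{An excitable network example}

Consider $n$ FitzHugh--Nagumo units with continuous applied currents $I(t)$, coupled through an arbitrary signed Laplacian $L$:
\[
\dot z_i=z_i-\tfrac13z_i^3-(Lz)_i-\iota_i+I_i(t),\qquad\dot\iota_i=a_i(z_i-b_i\iota_i),\qquad a_i,b_i>0 .
\]
The direct circuit has one negative conductance for each unit and one for each negative coupling edge. Its static part is $u=\nabla P(z)$, with
\[
P(z)=\sum_i\Big(\tfrac1{12}z_i^4-\tfrac12z_i^2\Big)+\tfrac12z^\top Lz .
\]
The membrane capacitors and the resistor-inductor recovery branches form a load of the type~\eqref{eq:load}.

Given a solution on $[0,T]$, choose a ball $Z$ that contains its voltages in its interior. By Theorems~\ref{thm:main} and~\ref{thm:dyn}, the static part can be replaced by a network with $O(n)$ edges and two negative conductances. In the limit of Theorem~\ref{thm:dyn}, this network reproduces all $n$ voltage traces, spikes included, to any prescribed accuracy. The same graph serves for every $L$, even a dense one.

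For $L=0$, the function $P$ has $2^n$ strict local minimizers. By Remark~\ref{rem:rec}, if $Z$ contains them in its interior and $\eps$ is small, the realization with open terminals has a stable equilibrium near each of them. Two negative conductances thus also hold $n$ independent bits.

\section{Conclusions and perspectives}

We determined the worst-case number of negative conductances needed to approximate voltage-controlled reciprocal behaviors by well-posed signed networks. It grows with the number of terminals if unstable equilibria must be accurate, or if a stable realization must avoid internal singularities. Otherwise, in the senses of Definition~\ref{def}, at most three suffice.

These are existence results. The complexity of the target is stored in the characteristics of the positive edges, and the construction uses widely separated scales of voltage and conductance. We have not bounded the dynamic range, the precision, or the power that it requires. A natural next problem is the trade-off between these resources and the number of negative conductances. Others are to find the least number of negative conductances for a given behavior, rather than in the worst case, and to extend the lower bounds to networks with dynamic edges.

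\end{document}
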